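# Limits of inference for relative sparsity over long horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for relative sparsity targets the logistic treatment policy that maximizes value minus $\gamma$ times a Kullback–Leibler divergence from the standard of care. Existing theory fixes $\gamma$ and the horizon. Here, we determine how small $\gamma$ can be if guarantees must hold for all horizons. We assume a fixed number of covariates, a logistic behavioral policy, returns in $[0,1]$, a design condition number at most $\kappa>1$, a well-separated interior maximum, and a nondegenerate variance.

Let $a=\lim\kappa/(\gamma\log n)$. If $a>1$, no method is uniformly consistent for the coefficients or for the set of coefficients that differ from the standard of care. If $a<1$, we find the exact exponent of the minimax rate and show that weighted Trust Region Policy Optimization attains it. Confidence intervals have a different threshold. Wald intervals, with a corrected variance estimator, are uniformly valid if $a<1/(6+4\sqrt2)$. Above this value their coverage can tend to zero, and every uniformly valid interval must, on some problems, be longer by a power of $n$. The lower bounds use randomized trials with $O(\log n)$ stages and at most one non-behavioral coefficient.

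## 1 Introduction

A treatment policy learned from health records is easier to adopt when it stays near the standard of care, and easier to explain when it changes few coefficients. Weisenthal, Thurston and Ertefaie (2023a) called the second property relative sparsity. To obtain confidence intervals, Weisenthal, Thurston and Ertefaie (2023b), henceforth WTE, added the Kullback–Leibler (KL) penalty of Trust Region Policy Optimization (TRPO; Schulman et al., 2015). They studied consistency, asymptotic normality and selection for a fixed problem and a fixed penalty weight $\gamma$. Weisenthal (2026) continued this analysis. WTE observe that lowering $\gamma$ gains value but destabilizes inference, and they choose $\gamma$ from diagnostic plots. We ask how far $\gamma$ can be lowered, by their method or any other, when the number of stages is unrestricted.

There are several related lines of work. For the same direction of KL penalty, Zhao et al. (2026) and Erol and Guo (2026) bound regularized suboptimality in single-stage problems. Liu (2026) treats multi-stage problems with the opposite direction. These bounds involve coverage coefficients, and they do not concern confidence intervals for policy coefficients.

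Importance weights deteriorate with the horizon (Liu et al., 2018), and their moments have been used to control policy search (Metelli et al., 2018). Chatterjee and Diaconis (2018) identify the sample size that importance sampling needs for a given target. They also show that the empirical variance is an unreliable diagnostic; see Ben Gal (2026) for related lower bounds. For sums of log-normal weights, the law of large numbers and the central limit theorem begin at values of $\log n$ in the ratio $1:4$ (Bovier et al., 2002; Ben Arous et al., 2005). Our rate exponent has the form of the fluctuation exponent in that literature. Inference under weak overlap is studied by Khan and Tamer (2010), Ma and Wang (2020), and Dorn (2025). In our problem, the target policy is itself determined by the unknown outcome law, and the penalty must supply the overlap.

Under the assumptions of Section 5.1, we make three contributions. First, we show that the estimator of WTE converges, and that their adaptive penalty selects sufficiently separated coefficients correctly, uniformly over horizons, when $a=\lim\kappa/(\gamma\log n)<1$. Second, we show that no estimator improves this threshold or the exponent of the rate. Third, we locate the threshold for Wald intervals, and we find the exponent of the widening that is necessary and sufficient beyond it. Up to factors $n^{o(1)}$ in the rates, the results are as follows.

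| Limit of $\gamma\log n/\kappa$ | Minimax rate | Wald intervals |
|---|---|---|
| $(0,1)$ | no uniformly consistent estimator | coverage can tend to $0$ |
| $(1,4]$ | $n^{-(1-\sqrt a)^2}$ | coverage can tend to $0$ |
| $(4,\,6+4\sqrt2)$ | $n^{-(1/2-a)}$ | coverage can tend to $0$ |
| $(6+4\sqrt2,\,\infty]$ | $n^{-(1/2-a)}$ | uniformly valid |

Thus, in the worst case and on the logarithmic scale, Wald inference needs the sample size for consistency raised to the power $6+4\sqrt2\approx11.66$. The central limit theorem for the weights would suggest the power $4$.

## 2 Notation

Subscripts $0$ and $n$ mark estimands and estimators. We write $E$ and $E_n$ for population and sample means under the behavioral policy, $\sigma(x)=1/(1+e^{-x})$, and $e_k$ for the $k$th unit vector. The letter $C$ denotes positive constants that do not depend on $n$. We write $Y_n=\tilde O_P(n^{-c})$ if $n^{c-\epsilon}Y_n\to0$ in probability for every $\epsilon>0$.

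## 3 Background

### 3.1 Decision processes

We observe $n$ independent trajectories $(S_0,A_0,\dots,S_T,A_T,S_{T+1})$, with $S_t\in\mathbb R^K$ and $A_t\in\{0,1\}$. As in WTE, transitions may depend on the whole history, and policies have the form $\pi_\beta(1\mid S_t)=\sigma(\beta^\top S_t)$. Coefficients lie in a known compact box $B$, over which all maxima are taken. The data are generated by $\pi_{b_0}$, with $b_0\in B$ and no unmeasured confounding.

The return $G=\sum_tR(S_t,A_t,S_{t+1})$ lies in $[0,1]$. For a return with range $\bar R$, replace $\gamma$ by $\gamma/\bar R$ throughout. Define

$$\ell(\beta)=\sum_{t=0}^T\log\pi_\beta(A_t\mid S_t),\qquad U_\beta=\nabla\ell(\beta),\qquad r(\beta,b)=e^{\ell(\beta)-\ell(b)}.$$

### 3.2 The behavior-constrained estimand

The value and divergence are $V_0(\beta)=E\{r(\beta,b_0)G\}$ and $KL_0(\beta)=E\{\ell(b_0)-\ell(\beta)\}$. With $M_0=V_0-\gamma KL_0$, the estimand and its active set are

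$$\beta_{0,\gamma}=\arg\max_\beta M_0(\beta),\qquad \mathcal A=\{k:\beta_{0,\gamma,k}\ne b_{0,k}\}.$$

## 4 Estimation

### 4.1 Weighted TRPO and adaptive relative sparsity

We use the estimators of WTE. Let $b_n$ maximize $E_n\ell$, and put

$$V_n(\beta,b)=\frac{E_n\{r(\beta,b)G\}}{E_nr(\beta,b)},\qquad M_n(\beta,b)=V_n(\beta,b)-\gamma E_n\{\ell(b)-\ell(\beta)\}.$$

The weighted TRPO estimator $\beta_{n,\gamma}$ maximizes $M_n(\cdot,b_n)$. The adaptive estimator $\beta_{n,\gamma,\lambda}$, which builds on Zou (2006), maximizes

$$W_n(\beta)=M_n(\beta,b_n)-\lambda\sum_{k}\frac{|\beta_k-b_{n,k}|}{|\beta_{n,\gamma,k}-b_{n,k}|}.$$

We take the adaptivity exponent to be one. A zero denominator forces $\beta_k=b_{n,k}$.

### 4.2 Variance of the coefficients

Let $\bar V(\beta,b)=E(rG)/Er$. At $(\beta,b)=(\beta_{0,\gamma},b_0)$, define

$$v=V_0,\qquad g=\nabla V_0,\qquad H=\nabla^2M_0,\qquad X=\partial_b\nabla_\beta\bar V,\qquad I_0=-E\nabla^2\ell(b_0).$$

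With $r$ and the scores evaluated at the same point, the influence function is

$$\xi=-H^{-1}\phi,\qquad \phi=r\{(G-v)U_\beta-g\}+g+\gamma U_\beta+XI_0^{-1}U_b.\tag{1}$$

Let $\xi_n$ be its plug-in version, computed from $V_n$, $M_n$ and $E_n\ell$ at $(\beta_{n,\gamma},b_n)$. Put $\nu_{0,k}^2=E\xi_k^2$ and $\nu_{n,k}^2=E_n\xi_{n,k}^2$. The Wald interval is

$$\beta_{n,\gamma,k}\pm z_{1-\alpha/2}\,\nu_{n,k}/\sqrt n.\tag{2}$$

**Remark 1.** The variance estimator in Section 7.1 of WTE omits the fluctuation of the normalizer $E_nr$ and its gradient. To see that this matters, let $G\equiv c$. Then $\beta_{n,\gamma}=b_n$ has asymptotic variance $I_0^{-1}$, as (1) gives. Their summand is $(c+\gamma)U_{b_n}$, their Hessian tends to $-\gamma I_0$, and their cross derivative is zero. Their estimator therefore tends to $(1+c/\gamma)^2I_0^{-1}$.

## 5 Theory

### 5.1 Assumptions

Fix $K\ge1$ and $\kappa>1$. The horizon, transitions, rewards, $B$ and $b_0$ may all depend on $n$. Let $\gamma=\gamma_n>0$ be bounded, with

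$$a=\lim_{n\to\infty}\frac{\kappa}{\gamma\log n}\in[0,\infty).$$

A fixed $\gamma$ gives $a=0$. We call a sequence of problems *regular* if the following hold for all large $n$, for some $\Lambda=\Lambda_n>0$ and some $\zeta=\zeta_n\in(0,1]$ with $\zeta=n^{-o(1)}$.

**Assumption 1 (conditioning).** Almost surely, $\frac14\sum_{t=0}^TS_tS_t^\top\preceq\kappa\Lambda I$. For every $\beta\in B$,

$$\nabla^2KL_0(\beta)=E\sum_{t=0}^T\sigma'(\beta^\top S_t)S_tS_t^\top\succeq\Lambda I.$$

For example, suppose that $\|S_t\|\le1$, that $\|\beta\|\le C$ on $B$, and that $E\sum_tS_tS_t^\top\succeq(T+1)\lambda_0I$. Then Assumption 1 holds with $\Lambda\propto T+1$ and $\kappa=\cosh^2(C/2)/\lambda_0$, whatever the horizon.

**Assumption 2 (separation).** The balls of radius $\zeta/\sqrt\Lambda$ around $b_0$ and $\beta_{0,\gamma}$ lie in $B$. For every $\beta\in B$,

$$M_0(\beta_{0,\gamma})-M_0(\beta)\ge\zeta\min\{\Lambda\|\beta-\beta_{0,\gamma}\|^2,1\}.$$

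This quantifies the unique maximizer and nonsingular Hessian assumed by WTE.

**Assumption 3 (nondegeneracy).** $\operatorname{var}(\phi)\succeq\zeta\Lambda I$.

A conclusion that holds along every regular sequence holds uniformly over the problems satisfying these assumptions with a given $\zeta_n$. Two sequences are *indistinguishable* if the total variation distance between their $n$-sample laws tends to zero.

### 5.2 A preliminary result

**Lemma 1.** Under Assumption 1, for all $\beta,u\in\mathbb R^K$ and $p\ge1$,

$$E\,r(\beta,b_0)^p\le e^{p(p-1)\kappa\Lambda\|\beta-b_0\|^2/2},\qquad Ee^{u^\top U_{b_0}}\le e^{\kappa\Lambda\|u\|^2/2}.$$

*Proof.* See Appendix A.1.

Self-normalization keeps $V_n$ in $[0,1]$. This confines the estimator to policies with divergence at most about $1/\gamma$, for which Lemma 1 gives $Er^p\le n^{p(p-1)a+o(1)}$.

### 5.3 Consistency and selection for all horizons

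Define

$$\rho=\rho(a)=\begin{cases}1/2-a,&0\le a\le1/4,\\(1-\sqrt a)^2,&1/4\le a<1.\end{cases}$$

**Theorem 1.** Let $a<1$. Along every regular sequence:

(i) $\sqrt\Lambda\,\|\beta_{n,\gamma}-\beta_{0,\gamma}\|=\tilde O_P(n^{-\rho})$.

(ii) Suppose also that $\sqrt\Lambda\,|\beta_{0,\gamma,k}-b_{0,k}|\ge\zeta$ for $k\in\mathcal A$. If $\lambda=n^{-\iota}$ with $0<\iota<\rho$, then $\{k:\beta_{n,\gamma,\lambda,k}\ne b_{n,k}\}=\mathcal A$ with probability tending to one.

*Proof.* See Appendix A.3.

### 5.4 Lower bounds for estimation and selection

The lower bounds hold for every $K\ge1$, every $\kappa>1$, and every sequence $\gamma_n$ with the stated $a$. All problems in Theorems 2 and 4 have $B=[-2,2]^K$, uniformly bounded states, and $T\asymp\Lambda\asymp\log n$. They have $b_0=0$, so each treatment is assigned by a fair coin. The problems being compared differ only in the conditional law of the final outcome.

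**Theorem 2.**

(i) If $a>1$, there are three pairwise indistinguishable regular sequences with $\beta_{0,\gamma}=x_ne_1$, where $x_n=0$, $x_n\to1$ and $x_n\to-1$, respectively.

(ii) If $0<a<1$ and $\epsilon>0$, there are two indistinguishable regular sequences, both with $\mathcal A=\{1\}$, whose estimands are eventually at least $n^{-\rho-\epsilon}$ apart.

*Proof.* See Appendices A.6 and A.8.

Any test between indistinguishable sequences has error probabilities summing to $1-o(1)$. Part (i) therefore rules out uniformly consistent estimation of the coefficients, the active set, and even the direction of the suggested change. Part (ii) shows that the exponent in Theorem 1(i) is optimal, even when $b_0$ and $\mathcal A$ are known.

## 6 Inference for policy coefficients

### 6.1 Valid intervals

Let

$$a_*=\frac1{6+4\sqrt2}=\Big(1-\frac1{\sqrt2}\Big)^2.$$

**Theorem 3.** Along every regular sequence, and for each $k$:

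(i) If $a<a_*$, then $\sqrt n(\beta_{n,\gamma,k}-\beta_{0,\gamma,k})/\nu_{n,k}\to N(0,1)$ in law. Hence the coverage of (2) tends to $1-\alpha$.

(ii) If $a<1$ and $\epsilon>0$, then (2), widened on each side by $\Lambda^{-1/2}n^{-(1-\sqrt a)^2+\epsilon}$, has coverage at least $1-\alpha-o(1)$.

*Proof.* See Appendix A.4.

### 6.2 Lower bounds for intervals

**Theorem 4.**

(i) Let $0<a<1$ and $\epsilon>0$. There are indistinguishable regular sequences $P^\circ$ and $P'$, both with $\mathcal A=\{1\}$, with the following properties for large $n$.

- Under $P^\circ$, $\beta_{0,\gamma,1}=1$ and $|\xi_1|\le n^{o(1)}$ almost surely.
- Under $P'$, $\beta_{0,\gamma,1}\ge1+n^{-(1-\sqrt a)^2-\epsilon}$.

Consequently, any interval with coverage at least $1-\alpha-o(1)$ under both has length at least $n^{-(1-\sqrt a)^2-\epsilon}$ with $P^\circ$-probability at least $1-2\alpha-o(1)$.

(ii) Let $a>a_*$. There are $\delta>0$ and two indistinguishable regular sequences, with $\beta_{0,\gamma,1}=1$ and $\beta_{0,\gamma,1}\ge1+n^{-1/2+\delta}$ respectively, under both of which the endpoints of (2) for $k=1$ are $1+\tilde O_P(n^{-1/2})$. Under the second sequence, the coverage of (2) tends to zero. Under the first, any interval valid for both is longer than (2) by a power of $n$, with probability at least $1-2\alpha-o(1)$.

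*Proof.* See Appendix A.8.

The constant arises as follows. Trajectories too rare to appear in the sample can have probability about $n^{-(1-\sqrt a)^2}$ under the suggested policy. This exceeds $n^{-1/2}$ exactly when $a>a_*$. A large standard error could absorb the resulting bias, so the proof must also make the standard error small. We do this by choosing outcomes for which $(G-v)U_\beta-g$ in (1) has first coordinate exactly zero on every trajectory with a large weight.

## 7 Discussion

We have identified how far the guarantees for weighted TRPO extend as the behavior constraint weakens. The estimator of WTE has the optimal rate exponent, but an accurate estimate need not come with a valid Wald interval. Because the lower bounds apply to all procedures, they cannot be avoided by sample splitting, the bootstrap, or doubly robust estimation.

Our results have several limits. The rates are sharp only up to factors $n^{o(1)}$, the dimension is fixed, and we do not settle consistency at $a=1$ or Wald coverage at $a=a_*$. Theorem 3 concerns the estimator before selection, and its widened interval requires $\kappa$ and $\Lambda$. The lower bounds use growing horizons, so they neither contradict fixed-problem asymptotics nor apply to the two-stage data analysis of WTE.

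## A Appendix

In A.1–A.4 we divide states by $\sqrt\Lambda$ and multiply coefficients by $\sqrt\Lambda$, so that $\Lambda=1$. We use the inequality of von Bahr and Esseen (1965): for independent centered $Y_i$ and $1\le p\le2$,

$$E\Big|\sum_iY_i\Big|^p\le2\sum_iE|Y_i|^p.\tag{3}$$

### A.1 Proof of Lemma 1

Let $\psi(z)=\log(1+e^z)$, $x=b_0^\top S_t$ and $y=(\beta-b_0)^\top S_t$. Given the history through $S_t$, the log of the $p$th moment of the stage-$t$ ratio is

$$\psi(x+py)-p\psi(x+y)+(p-1)\psi(x)\le p(p-1)y^2/8.$$

The inequality holds because $\psi(z)-z^2/8$ is concave. Iterating conditional expectations gives

$$E\Big[r^p\exp\Big\{-\frac{p(p-1)}8\sum_t\big((\beta-b_0)^\top S_t\big)^2\Big\}\Big]\le1.$$

Assumption 1 now yields the first bound. The second follows in the same way from Hoeffding's lemma, applied to $\{A_t-\sigma(x)\}u^\top S_t$. ∎

### A.2 Uniform approximation and localization

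Let $D=\sqrt{2/\gamma+2}$ and

$$\Theta=\{(\beta,b):\|\beta-b_0\|\le D+1,\ \|b-b_0\|\le1\}.$$

For every fixed $C$, we have $\kappa(D+C)^2/2=(a+o(1))\log n$.

**Lemma 2.** Let $a<1$. Let $F$ be $r$, $rG$, or a partial derivative of either of fixed order. For fixed $p\ge1$,

$$\big\|\sup_\Theta|F|\big\|_{L^p}\le n^{(p-1)a+o(1)},\qquad E\sup_\Theta|(E_n-E)F|\le n^{-\rho+o(1)}.$$

For $\ell(\beta)-\ell(b)$ and its derivatives, the corresponding bounds are $n^{o(1)}$ and $n^{-1/2+o(1)}$.

*Proof.* Since $\sum_t\|S_t\|^2\le4K\kappa$, each derivative of $\ell$ of order at least two is bounded by a constant. Also,

$$\|U_\beta\|\le\|U_{b_0}\|+\kappa\|\beta-b_0\|,\qquad |\ell(\beta)-\ell(b_0)|\le\|U_{b_0}\|\|\beta-b_0\|+\frac\kappa2\|\beta-b_0\|^2.$$

Within any fixed distance of $\Theta$, it follows that

$$|F|\le n^{o(1)}\,r(\beta,b_0)\,e^{C\|U_{b_0}\|}.$$

By Lemma 1, the last factor has bounded moments of every order. Hölder's inequality gives $\|F\|_{L^p}\le n^{(p'-1)a+o(1)}$ for every $p'>p$. Hence $\|F\|_{L^p}\le n^{(p-1)a+o(1)}$, uniformly over these parameters.

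For $p\le2$, (3) then gives

$$E|(E_n-E)F|\le n^{1/p-1+(p-1)a+o(1)}.$$

At $p=\min(2,a^{-1/2})$, the exponent is $-\rho+o(1)$.

To pass to suprema, cover $\Theta$ by $n^{o(1)}$ unit cubes $Q$. Applying $\sup_{[0,1]}|f|\le\int|f|+\int|f'|$ in each coordinate gives

$$\sup_Q|F|\le\sum_{J\in\{0,1\}^{2K}}\int_Q|\partial^JF|.$$

Apply this to $F$ and to $(E_n-E)F$, and use Minkowski's inequality. For $\ell(\beta)-\ell(b)$ and its derivatives, every pointwise $L^p$ norm is $n^{o(1)}$, and the same argument applies. ∎

Put $\bar M(\beta,b)=\bar V(\beta,b)-\gamma E\{\ell(b)-\ell(\beta)\}$, so that $\bar M(\cdot,b_0)=M_0$. Consider the part of $\Theta$ where $\|b-b_0\|\le n^{-1/4}$. Since $Er(\beta,b_0)=1$, Lemma 2 with $p=1$ shows that $Er\to1$ uniformly there. The quotient rule then gives, uniformly there and for each fixed derivative $\partial$, including order zero,

$$|\partial\bar V|+|\partial\bar M|\le n^{o(1)},\qquad |\partial(V_n-\bar V)|+|\partial(M_n-\bar M)|=\tilde O_P(n^{-\rho}).\tag{4}$$

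**Lemma 3.** We have $\|\beta_{0,\gamma}-b_0\|\le D$, $b_n-b_0=\tilde O_P(n^{-1/2})$, and

$$b_n-b_0=I_0^{-1}E_nU_{b_0}+\tilde O_P(n^{-1}).$$

With probability tending to one, every $\beta\in B$ with $M_n(\beta,b_n)\ge0$ satisfies $\|\beta-b_0\|\le D$.

*Proof.* On $B$, $KL_0(\beta)\ge\|\beta-b_0\|^2/2$. Since $M_0(\beta_{0,\gamma})\ge M_0(b_0)\ge0$, we have $KL_0(\beta_{0,\gamma})\le1/\gamma$. This proves the first claim.

The function $\Psi_n(\beta)=E_n\{\ell(b_0)-\ell(\beta)\}$ is convex and vanishes at $b_0$. By Lemma 2, with probability tending to one it exceeds $1/\gamma$ at all points of $B$ at distance $D$ from $b_0$. By convexity, it then does so at all more distant points of $B$.

Since $\Psi_n(b_n)\le0$, we obtain $\|b_n-b_0\|\le D$. Lemma 2, applied to gradients, gives

$$\|b_n-b_0\|^2/2\le KL_0(b_n)-\Psi_n(b_n)\le\tilde O_P(n^{-1/2})\|b_n-b_0\|.$$

Thus $b_n$ has the stated rate and is interior with probability tending to one. A Taylor expansion of $E_nU_{b_n}=0$, with $I_0\succeq I$, gives the expansion.

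Finally, $V_n\le1$, so $M_n(\beta,b_n)\ge0$ implies $\Psi_n(\beta)\le\Psi_n(\beta)-\Psi_n(b_n)\le1/\gamma$. ∎

### A.3 Proof of Theorem 1

Both estimators satisfy $M_n(\beta,b_n)\ge M_n(b_n,b_n)\ge0$, so Lemma 3 localizes them. By (4) and Lemma 3, $M_n(\cdot,b_n)-M_0$ and its gradient are $\tilde O_P(n^{-\rho})$ uniformly on $\|\beta-b_0\|\le D+1$.

(i) Write $\Delta=\|\beta_{n,\gamma}-\beta_{0,\gamma}\|$. Assumption 2 and the optimality of $\beta_{n,\gamma}$ give

$$\zeta\min(\Delta^2,1)\le M_0(\beta_{0,\gamma})-M_0(\beta_{n,\gamma})\le\tilde O_P(n^{-\rho})\min(\Delta,1).$$

This proves (i).

(ii) For $k\notin\mathcal A$, part (i) gives $|\beta_{n,\gamma,k}-b_{n,k}|=\tilde O_P(n^{-\rho})$. With probability tending to one, the slope of the $k$th penalty therefore exceeds $n^{(\rho-\iota)/2}$. The gradient of $M_n$ is uniformly $\tilde O_P(1)$. Moving the $k$th coordinate to $b_{n,k}$ stays in $B$ and in the ball of radius $D+1$, and any such move increases $W_n$. Hence $\beta_{n,\gamma,\lambda,k}=b_{n,k}$.

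Now compare $\beta_{n,\gamma,\lambda}$ with the vector that agrees with $\beta_{0,\gamma}$ on $\mathcal A$ and with $b_n$ elsewhere. That vector has penalty $O_P(\lambda)$, so

$$M_0(\beta_{0,\gamma})-M_0(\beta_{n,\gamma,\lambda})=\tilde O_P(n^{-\iota}).$$

Assumption 2 gives $\|\beta_{n,\gamma,\lambda}-\beta_{0,\gamma}\|=\tilde O_P(n^{-\iota/2})=o_P(\zeta)$. Every active coordinate is therefore selected with probability tending to one. ∎

### A.4 Proof of Theorem 3

Suppose first that $a<1/4$, so that $\rho=1/2-a$. At $(\beta_{0,\gamma},b_0)$,

$$\nabla_\beta M_n=\frac{E_n(rGU_\beta)}{E_nr}-\frac{E_n(rG)\,E_n(rU_\beta)}{(E_nr)^2}+\gamma E_nU_\beta.$$

The means of $r$, $rG$, $rU_\beta$ and $rGU_\beta$ are $1$, $v$, $0$ and $g$. Expanding around these means and using Lemma 2,

$$\nabla_\beta M_n=E_n\big[r\{(G-v)U_\beta-g\}+g+\gamma U_\beta\big]+\tilde O_P(n^{-2\rho}).$$

The population first-order condition is $g+\gamma EU_\beta=0$, so $E\phi=0$.

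Assumption 2 gives $-H\succeq2\zeta I$, and $\beta_{n,\gamma}$ is interior with probability tending to one. Expanding $\nabla_\beta M_n(\beta_{n,\gamma},b_n)=0$ by means of (4), Theorem 1 and Lemma 3 yields

$$\beta_{n,\gamma}-\beta_{0,\gamma}=E_n\xi+\tilde O_P(n^{-1+2a}).\tag{5}$$

The coordinates of $\xi$ are linear combinations of functions covered by Lemma 2, with coefficients bounded by $n^{o(1)}$. In $\xi_n$, both the coefficients and the arguments have error $\tilde O_P(n^{-\rho})$. Lemma 2 and the mean value theorem give

$$E|\xi_k|^p\le n^{p(p-1)a+o(1)},\qquad \big(E_n\|\xi_n-\xi\|^2\big)^{1/2}=\tilde O_P(n^{2a-1/2}).\tag{6}$$

Assumption 3 and $\|H\|\le n^{o(1)}$ give $\nu_{0,k}\ge n^{-o(1)}$.

Suppose that, for some $p\in(2,4]$,

$$\frac{nE|\xi_k|^p}{(\sqrt n\,\nu_{0,k})^p}\to0.\tag{7}$$

Lyapunov's theorem gives $\sqrt nE_n\xi_k/\nu_{0,k}\to N(0,1)$. Inequality (3) with exponent $p/2$ gives $E_n\xi_k^2/\nu_{0,k}^2\to1$ in probability. By (5) and (6), the studentized estimator is then asymptotically standard normal.

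(i) For $p=2+\sqrt2$, the ratio in (7) is at most $n^{(4+3\sqrt2)a-1/\sqrt2+o(1)}$. This tends to zero when $a<a_*$.

(ii) Part (i) covers $a<a_*$, and Theorem 1(i) covers $a\ge1/4$. For the remaining values, set

$$p=a^{-1/2}\in(2,4),\qquad t_n=n^{2\sqrt a-a+\epsilon/2}.$$

By (6), $nE|\xi_k|^p/t_n^p\le n^{-p\epsilon/2+o(1)}$. Along indices with $\sqrt n\,\nu_{0,k}\ge t_n$, condition (7) holds, so the Wald interval itself is valid. Along the other indices, Chebyshev's inequality gives

$$E_n\xi_k=O_P(t_n/n)=O_P\big(n^{-(1-\sqrt a)^2+\epsilon/2}\big).$$

The remainder in (5) is smaller, because $1-2a\ge(1-\sqrt a)^2$. The widening therefore covers the error with probability tending to one. ∎

### A.5 A family of randomized trials

We return to the original scale.

**Constants.** Choose, in this order,

- $a'\in(0,a)$;
- $c_0\in(1/\kappa,1)$ such that $\tau=\kappa c_0a'/a<1$;
- $s\in(0,1]$ such that $\cosh^2s<\kappa c_0$.

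Put $d(x)=8s^{-2}\log\cosh(sx/2)$, so that $d(x)\le x^2$ and $0<d'(1)\le2$. Choose $\eta\in(0,1/8)$ with

$$\tau(1+\eta)^2+3\eta<1,\qquad \eta<c_0\tau d(1-\eta).\tag{8}$$

We may take $a'$ arbitrarily close to $a$, and then $s$ and $\eta$ arbitrarily small. Fix an integer $m'$ with $L=\log(2m'-1)\ge16/\eta$, and set

$$m=\lceil\sqrt{\log n}\rceil,\qquad N=\lceil8a's^{-2}\log n\rceil.$$

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to one near zero, and zero outside $(-\eta,\eta)$. Define

$$h(x)=\{\tau d(x)+\eta-(x-1)^2\}\,\omega(x-1).$$

Then $0\le h\le1-2\eta$. The function $h-\tau d$ has its unique maximum at $1$, and it equals $\eta-(x-1)^2$ nearby.

**Trajectories.** Each trajectory has four blocks, followed by an outcome. The functions $c$ and $f$ will be specified later, with $0\le c\le c(0)=c_0$ and $\eta/2\le f\le1-\eta/2$.

1. There are $m$ stages with state $e_1$. Let $Z_0$ count the treatments, and let $\hat x_0=\operatorname{logit}(Z_0/m)\in[-\infty,\infty]$. The patient *stays* with probability $c(\hat x_0)$ and otherwise *leaves*.
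2. There are $N$ stages with state $se_1$ for stayers and $0$ for leavers. Let $Z$ count the treatments, and let $\hat x=s^{-1}\operatorname{logit}(Z/N)$.
3. Put $U'=Z_0-m\sigma(1)+s\{Z-N\sigma(s)\}$. There are $m'$ stages, with state $Le_1$ for stayers with $|U'|<L/4$ and state $0$ for everyone else.
4. For each $k=2,\dots,K$, there are $N$ stages with state $se_k$. These actions do not affect the outcome.

For leavers, $G$ is Bernoulli with mean $f(\hat x_0)$. Outcomes for stayers are specified below. The final state is $-Ge_1$, and the reward function is $\max(-S_{t+1,1},0)$, so the return is $G$.

Let $U$ be the first coordinate of the score $U_{e_1}$. Block 3 keeps $U$ away from zero. Indeed, $m'\sigma(L)=m'-1/2$, so that block, when its state is nonzero, adds an element of $L(\mathbb Z+\frac12)$ to $U'$. Hence

$$|U|\ge L/4\ge4/\eta\quad\text{for every stayer.}\tag{9}$$

**The objective.** Write $P_x$ and $E_x$ for probability and expectation under $\pi_{xe_1}$. Let $V(x)=V_0(xe_1)$ and $\mu(x)=M_0(xe_1)$. Then

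$$M_0(\beta)=\mu(\beta_1)-\gamma N\sum_{k\ge2}\log\cosh(s\beta_k/2).$$

The Bernstein polynomials of a $C^2$ function on $[0,1]$ converge to it uniformly, together with their first two derivatives (Lorentz, 1953). Thus $E_xF(\hat x_0)\to F(x)$ in $C^2[-2,2]$ whenever $F\circ\operatorname{logit}$ extends smoothly to $[0,1]$. The analogous statement holds for $\hat x$ among stayers. All functions to which we apply this fact have the required extension.

In particular, $P_0(\text{stay})\to c_0$. A stage with state $ze_1$ contributes $\log\cosh(zx/2)$ to the divergence. Since $\gamma(m+m')\to0$ and $\gamma Nc_0s^2/8\to\tau$,

$$\gamma KL_0(xe_1)\to\tau d(x)\quad\text{in }C^2[-2,2].\tag{10}$$

**Lemma 4.** Suppose that $\mu\to\bar\mu$ uniformly on $[-2,2]$, where $\bar\mu$ has a unique maximizer $\bar x\in(-2,2)$. Suppose that the convergence holds in $C^2$ near $\bar x$, and that $\bar\mu''(\bar x)<0$. Then the sequence is regular, with $\Lambda\asymp\log n$, and $\beta_{0,\gamma}=x_ne_1$ with $x_n\to\bar x$.

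*Proof.* Take $\Lambda=(m+Ns^2+m'L^2)/(4\kappa)$. The upper bound in Assumption 1 is immediate. On $B$,

$$\nabla^2KL_0\succeq\frac{P_0(\text{stay})Ns^2}{4\cosh^2s}\,I\succeq\Lambda I$$

for large $n$, by the choice of $s$.

Near $\bar x$, $\mu$ is uniformly strongly concave. Elsewhere it lies a fixed amount below its maximum. The other coordinates of $M_0$ are uniformly strongly concave and are maximized at zero. Hence $x_n\to\bar x$ and

$$M_0(\beta_{0,\gamma})-M_0(\beta)\ge\|\beta-\beta_{0,\gamma}\|^2/C.$$

For Assumption 3, condition on everything except the outcome. The only term of $\phi$ involving $G$ is $rGU_\beta$. For a leaver, $G$ has conditional variance at least $\eta/4$, and $r\ge e^{-Cm}$. A leaver's score comes only from blocks 1 and 4. The score from those blocks has covariance $\operatorname{diag}(m/4,Ns^2/4,\dots,Ns^2/4)$. Given those blocks, the probability of leaving is at least $1-c_0$. Therefore $\operatorname{var}(\phi)\succeq e^{-Cm}I$.

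Assumptions 2 and 3 follow with $\zeta=e^{-C'm}=n^{-o(1)}$, for a large enough $C'$. ∎

### A.6 Proof of Theorem 2(i)

Take $c\equiv c_0$ and $f(x)=\eta+h(x)+h(-x)$. In the three problems, give stayers the outcomes $0$, $h(\hat x)$ and $h(-\hat x)$, respectively.

In the first problem, $\mu$ converges in $C^2$ to $(1-c_0)f-\tau d$. By (8), $(1-c_0)h<\tau d$ on the support of $h$. The limit therefore has a unique, nondegenerate maximum at zero. Since $\mu$ is even, its unique maximizer is exactly zero for large $n$.

In the second problem, the limit is

$$(1-c_0)\{\eta+h(-x)\}+h(x)-\tau d(x).$$

This has a unique, nondegenerate maximum at $1$. The third limit is its mirror image. Lemma 4 applies to all three problems.

The outcomes differ only when $|\hat x|\ge1-\eta$. By Hoeffding's inequality, this event has behavioral probability at most

$$2\exp\Big\{-\frac N2\tanh^2\frac{s(1-\eta)}2\Big\}.$$

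Choose $a'>1$, and then $s$ and $\eta$ small. The bound is then $o(1/n)$, so the sequences are indistinguishable. ∎

### A.7 Cancelling the large weights

We now define $P^\circ$. Take $c=c_0\omega$, and set

$$v=\eta+h(1),\qquad g=\gamma\,\partial_1KL_0(e_1).$$

The divergence does not depend on the outcomes, so these numbers are already determined. By (10), $g\to\tau d'(1)\in(0,2)$. Give stayers the outcome

$$G=(v+g/U)\,\mathbf 1\{\hat x>1/3\}.\tag{11}$$

By (9), $|g/U|\le\eta/2$ for large $n$. Since $v\in[\eta,1-\eta]$, the nonzero outcomes lie in $[\eta/2,1-\eta/2]$. For leavers, take

$$f=\eta+h+u_0+u_1\sigma.$$

We will choose $u_0,u_1\to0$ so that $v$ and $g$ are the value and its derivative at the optimum, as in (1).

**Stayers have a negligible effect on the objective.** Consider any outcome in $[0,1]$ for stayers that vanishes when $\hat x\le1/3$. Let $w(x)=E_x(G\mathbf 1_{\text{stay}})$.

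For $x\le1/4$, Hoeffding's inequality in block 2 gives $w(x)\le e^{-N/C}$. For $x\ge1/4$, staying requires $\hat x_0<1/8$, so $P_x(\text{stay})\le e^{-m/C}$. The score and its derivative are $O(\log n)$ on every trajectory. Hence, for $x\ge1/4$,

$$|w|+|w'|+|w''|\le C(\log n)^2e^{-m/C}.$$

We conclude that

$$w\to0\quad\text{uniformly on }[-2,2]\text{ and in }C^2[1/4,2].\tag{12}$$

**Choice of $u_0,u_1$.** When $u_0=u_1=0$, (12) and Bernstein convergence give $V(1)-v\to0$ and $V'(1)-g\to0$. The value is affine in $(u_0,u_1)$. Its two coefficient functions converge in $C^2$ to $1-c$ and $(1-c)\sigma$, whose Wronskian at $1$ is $\sigma'(1)\ne0$. There are therefore $u_0,u_1\to0$ such that, exactly,

$$V(1)=v,\qquad V'(1)=g.$$

Now $\mu\to(1-c)\eta+h-\tau d$, uniformly and in $C^2$ near $1$. This limit has its unique maximum at $1$, with second derivative $-2$. By Lemma 4, $P^\circ$ is regular. Since $\mu'(1)=0$, its estimand is exactly $e_1$ for large $n$.

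**The influence function.** By (11), $r\{(G-v)U-g\}=0$ for stayers with $\hat x>1/3$. For other stayers, the ratio from block 2 is

$$\exp\Big\{sZ-N\int_0^s\sigma\Big\}\le1.$$

To check this, use $Z/N\le\sigma(s/3)$ and, for $0<s\le1$,

$$\sigma(s/3)\le\frac12+\frac s{12}\le\frac{\sigma(0)+\sigma(s)}2\le\frac1s\int_0^s\sigma.$$

For leavers, the ratio from block 2 is one. Thus $r\le2^{m+m'}$ wherever the cancellation does not apply.

All scores are $O(\log n)$, and $X$ is bounded by a power of $\log n$. Also, $I_0\succeq\Lambda I$, and $H$ is diagonal with $H_{11}\to-2$. It follows from (1) that

$$|\xi_1|\le e^{Cm}=n^{o(1)}\quad\text{almost surely under }P^\circ.\tag{13}$$

### A.8 Proofs of Theorem 2(ii) and Theorem 4

We perturb outcomes on a rare event, following the classical approach of Bahadur and Savage (1956) and Low (1997).

Fix $y>1$. Let $j=\lceil N\sigma(sy)\rceil$, $\mathcal E=\{\text{stay},\,Z=j\}$ and $q(x)=P_x(\mathcal E)$. For $\theta\in[0,1]$, obtain $P^{(\theta)}$ from $P^\circ$ by adding $\pm\eta/2$ to $G$ on $\mathcal E$, with probabilities $(1\pm\theta)/2$.

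Outcomes remain in $[0,1]$, and (12) still applies. Every such sequence is therefore regular, even when $\theta$ depends on $n$. Its estimand is $x_\theta e_1$ with $x_\theta\to1$, and its objective is

$$\mu_\theta=\mu^\circ+\theta\eta q/2.$$

In particular, $x_\theta=1$ when $\theta=0$.

We have $q(x)=P_x(\text{stay})\,P\{\operatorname{Bin}(N,\sigma(sx))=j\}$. For large $n$,

$$q'(1)/q(1)\ge s\{j-N\sigma(s)\}-m\ge1.$$

Since $-3\le\mu_\theta''\le-1$ near $1$, the mean value theorem gives $x_\theta-1\ge\theta\eta q(1)/6$.

Let $\operatorname{kl}$ denote the Bernoulli divergence. The method of types (Cover and Thomas, 2006, Section 11.1) gives

$$\frac{e^{-N\operatorname{kl}(j/N,z)}}{N+1}\le P\{\operatorname{Bin}(N,z)=j\}\le e^{-N\operatorname{kl}(j/N,z)}.$$

For $0\le x\le y$, Taylor's theorem for $\psi$ gives

$$\frac{s^2(y-x)^2}{8\cosh^2(sy/2)}\le\operatorname{kl}\big(\sigma(sy),\sigma(sx)\big)\le\frac{s^2(y-x)^2}8.$$

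Rounding in $j$ changes the divergence by $O(1/N)$. Also, $P_1(\text{stay})\ge e^{-Cm}P_0(\text{stay})=n^{-o(1)}$. Combining these facts,

$$q(0)\le n^{-a'y^2/\cosh^2(sy/2)+o(1)},\qquad x_\theta-1\ge\theta\,n^{-a(y-1)^2-o(1)}.\tag{14}$$

**Theorem 2(ii).** Take

$$y=\min(2,a^{-1/2}),\qquad \theta=n^{-(1-ay^2)/2-\epsilon/2}.$$

The one-trajectory $\chi^2$ divergence of $P^{(\theta)}$ from $P^{(0)}$ is $\theta^2q(0)$. By (14), it is $o(1/n)$ when $a'$ is close to $a$ and $s$ is small. The $n$-sample divergence $\{1+\theta^2q(0)\}^n-1$ then tends to zero, so the sequences are indistinguishable.

Finally, $(1-ay^2)/2+a(y-1)^2=\rho$. By (14), the estimands differ by at least $n^{-\rho-\epsilon/2-o(1)}$. ∎

**Theorem 4(i).** Choose $y>a^{-1/2}$ with $a(y-1)^2<(1-\sqrt a)^2+\epsilon$. Then choose $a'$ and $s$ so that (14) gives $nq(0)\to0$, and let $P'=P^{(1)}$. The laws $P^\circ$ and $P'$ differ only on $\mathcal E$, so they are indistinguishable. The stated properties follow from (13) and (14).

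An interval with the required coverage contains each of the two estimands with $P^\circ$-probability at least $1-\alpha-o(1)$. It therefore contains both with probability at least $1-2\alpha-o(1)$. ∎

**Theorem 4(ii).** First let $a_*<a<1/4$. Apply part (i) with $\epsilon$ so small that $(1-\sqrt a)^2+\epsilon<1/2$. Under $P^\circ$, equations (5), (6) and (13) give

$$\beta_{n,\gamma,1}=1+\tilde O_P(n^{-1/2}),\qquad \nu_{n,1}=\tilde O_P(1).$$

The change of scale is harmless because $\Lambda\asymp\log n$. By indistinguishability, the same bounds hold under $P'$. This proves the claim for these $a$.

For $a\ge1/4$, choose $a''\in(a_*,1/4)$ and make the construction with penalty weight $\gamma a/a''$. Then multiply both the outcomes and the penalty weight by $a''/a<1$. The weight becomes $\gamma$, and regularity is preserved. Both objectives are multiplied by the same constant, so the estimand, the estimator and the interval (2) are unchanged. ∎
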